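# The Price of Few Input Distributions in Competitive Coding over Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rateless code for an arbitrarily varying channel (AVC) is competitive if, on every state sequence, its decoding time is comparable to that of a code designed for that sequence. Langberg and Sabag showed that changing the input distribution over time can improve the competitive ratio. This paper asks how large the improvement can be. Let $\mathrm{CR}$ be the optimal ratio, and let $\mathrm{CR}_\ell$ be the optimal ratio of codes whose codewords follow a common schedule of $\ell$ input distributions. For every finite non-symmetrizable AVC we prove $\mathrm{CR}_\ell=\Omega(\mathrm{CR}^{(2\ell+1)/(2\ell-1)})$, with a constant depending only on $\ell$. For every $\ell$ this exponent is the best possible, already with three states and eight inputs. For two states known at the decoder and $\ell\ge2$, the best exponent is $1+6/(\ell^3+5\ell-6)$. If the schedule is imposed only on average over the messages, the lower bounds persist and the worst-case loss remains polynomial, but we do not determine its exponent.

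## I. Introduction

In the arbitrarily varying channel of Blackwell, Breiman and Thomasian [3], each symbol passes through one of a family of memoryless channels, selected by a state that obeys no statistical law. The classical theory [4], [5] finds the largest rate that is reliable under all state sequences. Rateless codes let the decoder stop early when the states are favorable. They have been studied for unknown fixed channels [6], for AVCs with state information at the decoder [7], [8], and for individual channels with feedback [9].

Langberg and Sabag [1], [2] measure a rateless code by its *competitive ratio*. This is the worst case, over state sequences, of the clairvoyant decoding time divided by the decoding time of the code. They found that an AVC encoder can profit from changing its input distribution, although it learns nothing about the states. In their example [1], one distribution gives ratio $1/3$ and two give at least $11/24$. They left open how many distributions are needed for exact optimality.

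In this work we study the size of this effect. Suppose that some code has ratio $\alpha$. What ratio can be guaranteed with only $\ell$ input distributions? For finite non-symmetrizable AVCs, and codes whose codewords follow a common schedule, the answers for $\ell=1,2,3,4,\dots$ are
$$\alpha^{3},\quad \alpha^{5/3},\quad \alpha^{7/5},\quad \alpha^{9/7},\ \dots$$
up to factors depending only on $\ell$. Thus the gain from time variation is unbounded, but it obeys a law that involves neither the alphabets nor the number of states.

We know of no earlier bound of this kind for AVCs. The closest results concern a fixed unknown state. There, the uniform distribution attains about $94\%$ of capacity for binary inputs [6], while for four inputs one distribution can lose a factor approaching two [2]. Limits on switching have also been studied in online learning [10], where the algorithm observes the past.

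Section II gives the model, Section III the question, and Section IV the results. Sections V–VII contain the main proofs. The coding arguments appear in the appendices.

## II. Model and problem definition

Let $\mathcal W=\{W_s(y|x)\}_{s\in\mathcal S}$ have finite alphabets $\mathcal X,\mathcal Y,\mathcal S$, and let $C_s$ be the capacity of $W_s$. The state sequence $\mathbf s$ does not depend on the message, and there is no feedback.

Throughout, $\mathcal W$ is *non-symmetrizable*: no channel $U$ makes $\sum_sU(s|x')W_s(y|x)$ symmetric in $x,x'$. This is exactly the condition for deterministic block codes to have positive capacity under average error [5]. It implies $C_s>0$ for all $s$.

We say that $\mathcal W$ has *decoder state information* (DSI) if the output determines the state. Such a family is non-symmetrizable whenever all $C_s>0$. We assume DSI only where stated.

**• Rateless codes.** A code consists of a deterministic encoder $E:[2^k]\to\mathcal X^\infty$, a stopping time $\tau$ of the outputs, and an estimate $\hat M$ made at time $\tau$. The message $M$ is uniform. Put $P_e=\sup_{\mathbf s}\Pr(\hat M\ne M\mid\mathbf s)$.

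**• Competitive ratio.** Our benchmark is the first-order clairvoyant time of [1, Theorem 2],
$$\tau_k^*(\mathbf s)=\min\Big\{n:\sum_{i\le n}C_{s_i}\ge k\Big\}.$$
A sequence of codes with $k\to\infty$ is *$\alpha$-competitive* if $P_e\to0$ and $\alpha\,\mathbb E[\tau\mid\mathbf s]\le\tau_k^*(\mathbf s)$ for all $\mathbf s$. The supremum of such $\alpha$ is $\mathrm{CR}\le1$.

**• Normalization.** We measure time in units of $N=k/\max_sC_s$ channel uses, and divide all rates by $\max_sC_s$. The message then has size $1$. Let $\mathsf H$ be a state of capacity $1$, and $\mathsf L$ a state of the smallest capacity $c$. We identify states with point masses in $\mathcal P(\mathcal S)$.

For $p\in\mathcal P(\mathcal X)$ and $q\in\mathcal P(\mathcal S)$, let $I(p,q)$ be the normalized mutual information of $\sum_sq_sW_s$ under input $p$. Let $C(q)=\sum_sq_sC_s$. The function $I$ is concave in $p$ and convex in $q$, and $I(p,q)\le C(q)$. With DSI it is linear in $q$.

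**• Schedules and paths.** A *schedule* is a step function $\mathbf p:[0,\infty)\to\mathcal P(\mathcal X)$ with finitely many pieces. A *path* $\mathbf q$ is such a function with values in $\mathcal P(\mathcal S)$. Define
$$T^*(\mathbf q)=\inf\Big\{t:\int_0^tC(\mathbf q)\ge1\Big\},\qquad T(\mathbf p,\mathbf q)=\inf\Big\{t:\int_0^tI(\mathbf p,\mathbf q)\ge1\Big\},$$
$$\rho(\mathbf p)=\inf_{\mathbf q}\frac{T^*(\mathbf q)}{T(\mathbf p,\mathbf q)}.$$
Note that $1\le T^*\le1/c$ and $\rho\le1$. With DSI, $\rho$ is the continuous-time form of the ratio evaluated in [1].

## III. Main question

Let $\mathcal P_\ell$ be the set of schedules with at most $\ell$ pieces.

**Definition 1.** A code sequence *follows* $\mathbf p$ if, for all $t<t'$, the type of $E(M)$ between channel uses $tN$ and $t'N$ converges in probability to the average of $\mathbf p$ over $[t,t']$. It follows $\mathbf p$ *on average* if the expectation of this type converges to that average. The best competitive ratios under these two restrictions, over $\mathbf p\in\mathcal P_\ell$, are $\mathrm{CR}_\ell$ and $\mathrm{CR}^{\rm av}_\ell$. We put $\mathrm{CR}_\infty=\sup_\ell\mathrm{CR}_\ell$.

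Clearly $\mathrm{CR}_\ell\le\mathrm{CR}_\ell^{\rm av}\le\mathrm{CR}$. Random codes drawn from $\ell$ distributions attain $\mathrm{CR}_\ell$, and this is the quantity computed in the proofs of [1].

The formal definition in [1] constrains only the marginals of the codeword entries, and gives a value between $\mathrm{CR}_\ell$ and $\mathrm{CR}_\ell^{\rm av}$. The distinction matters, because constant marginals can hide several time-varying schedules. In the example of [1] they allow ratio $5/14>1/3$ (Appendix C). We take $\mathrm{CR}_\ell$ as our main object and treat the averaged version in Theorem 4.

We ask: **how small can $\mathrm{CR}_\ell$ be, given $\mathrm{CR}$?**

For a state that is fixed over time, the corresponding question has the trivial answer zero. To see this, extend the example of [2] to $n$ states and $n$ groups of inputs. Group $a$ carries rate $\epsilon^{a-1}$ in state $a$ and nothing in the other states; Section VI shows how to realize such rates. Using the groups in order gives ratio at least $1-\epsilon$. On the other hand, ratio $\alpha$ requires every group to have weight at least $\alpha$ in some piece, so $\ell$ pieces give at most $\ell/n$.

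For AVCs the answer is different, because a state sequence can make the clairvoyant decoder finish shortly after any chosen moment. A competitive code therefore has to serve all states early on.

## IV. Main results

Write
$$e_\ell=\frac{2\ell+1}{2\ell-1},\qquad A_\ell=\max\Big\{\frac{\mathrm{CR}}{2\ell+4},\ \frac{\mathrm{CR}_\infty}{2}\Big\}.$$

**Theorem 1.** *For every finite non-symmetrizable AVC and every $\ell\ge1$,*
$$\mathrm{CR}_\ell\ge\tfrac17A_\ell^{\,e_\ell}.$$

**Theorem 2.** *For every $\ell\ge1$ and $B\ge8$ there is an AVC with DSI, three states, eight inputs and six outputs such that*
$$\mathrm{CR}\ge\mathrm{CR}_{\ell+2}\ge\frac1{7B},\qquad \mathrm{CR}_\ell\le8B^{-e_\ell}.$$

Together these give, for each fixed $\ell$ and $\alpha\to0$,
$$\inf\{\mathrm{CR}_\ell(\mathcal W):\mathrm{CR}(\mathcal W)\ge\alpha\}=\Theta(\alpha^{e_\ell}).$$
In particular, no number of distributions depending only on the alphabet sizes is always within a constant factor of optimal.

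Two-state channels with DSI, such as the example of [1], obey a different law. For $\ell\ge2$ let
$$K_\ell=\binom{\ell+1}{3}+\ell-1=\frac{\ell^3+5\ell-6}{6},\qquad f_\ell=1+\frac1{K_\ell}.$$
Thus $f_2,f_3,f_4=\frac32,\frac76,\frac{14}{13}$. For $\ell=1$ the two-state exponent is still $3$ (Section V-D).

**Theorem 3.** *Let $\ell\ge2$.*

*(a) Every two-state AVC with DSI and positive capacities satisfies $\mathrm{CR}_\ell\ge\frac1{13}A_\ell^{\,f_\ell}$.*

*(b) For every $B\ge2$, some such AVC has $\mathrm{CR}_{\ell+1}\ge1/(7B)$ and $\mathrm{CR}_\ell\le10B^{-f_\ell}$.*

The loss remains polynomial when only averages are constrained.

**Theorem 4.** *For every $\ell\ge1$ and $B\ge2$, some two-state AVC with DSI has $\mathrm{CR}\ge1/(7B)$ and $\mathrm{CR}^{\rm av}_\ell\le20(2\ell+1)B^{-f_{2\ell+1}}$.*

**Corollary 1.** *Fix $0<\theta\le1/52$. As $\alpha\to0$, the least $\ell$ guaranteeing $\mathrm{CR}_\ell\ge\theta\,\mathrm{CR}_\infty$ on all non-symmetrizable AVCs with $\mathrm{CR}_\infty\ge\alpha$ is $\Theta(\log\frac1\alpha)$. For two-state AVCs with DSI it is $\Theta((\log\frac1\alpha)^{1/3})$.*

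*Proof.* By Theorems 1 and 3(a), it suffices that $\ell-\frac12$, respectively $K_\ell$, be at least $\log_2(2/\alpha)$. For necessity, take $B=1/(7\alpha)$ in Theorems 2 and 3(b). ∎

The following two statements connect codes with schedules. They are proved by standard methods in Appendices A and B.

**Lemma 1.** *Fix a path $\mathbf q$, numbers $D,\eta>0$, and a finite partition of $[0,D]$ into intervals on which $\mathbf q$ is constant. Let $\hat{\mathbf p}$ equal, on each interval, the type of $E(M)$ there. Draw the states independently, the $i$th with law $\mathbf q(i/N)$. Then every $\alpha$-competitive code sequence satisfies*
$$\Pr\Big(\int_0^DI(\hat{\mathbf p},\mathbf q)\le1-\eta\Big)\le\Pr(\tau>DN)+o(1),\qquad \alpha\,\mathbb E\tau\le(T^*(\mathbf q)+o(1))N.$$

**Proposition 1.** *For every finite non-symmetrizable AVC, $\mathrm{CR}_\ell=\sup_{\mathbf p\in\mathcal P_\ell}\rho(\mathbf p)$.*

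## V. Proof of Theorem 1

When the clairvoyant decoder finishes, our decoder still lacks some information. We call this amount the *deficit*. It must be recovered at the worst-case rate of the distributions used later. We first extract from a competitive code a sequence of distributions, each able to recover the deficit of its predecessor. We then shorten this sequence to $\ell$ terms.

Extend $I(p,\cdot)$ and $C$ positively homogeneously to $v\in\mathbb R_+^{\mathcal S}$, and write $|v|=\sum_sv_s$. Define
$$g(p)=\min_{q\in\mathcal P(\mathcal S)}I(p,q),\qquad d(p,v)=C(v)-I(p,v),$$
$$V_T=\{v:|v|\le T,\ C(v)\le1\},\qquad \Delta_T(p)=\max_{v\in V_T}d(p,v).$$
The function $d$ is nonnegative, convex in $p$ and concave in $v$. We have $g\le c$ and $\Delta_T\le1$. Also $\Delta_T$ is nondecreasing in $T$, and scaling $v$ shows that $\Delta_T/T$ is nonincreasing.

### A. Necessary conditions

Fix $B\ge2$. For a sequence $\mathbf P=(P_0,P_1,\dots)$ of input distributions, $q\in\mathcal P(\mathcal S)$ and $v\in V_{B^j}$, put
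$$F_*(\mathbf P;q)=B\,I(P_1,q)-c,$$
$$F_j(\mathbf P;v,q)=cB^j+B^{j+1}I(P_{j+1},q)-d(P_j,v).$$
These are nonnegative for all $v,q$ exactly when
$$g(P_1)\ge c/B,\qquad \Delta_{B^j}(P_j)\le cB^j+B^{j+1}g(P_{j+1}).\tag{1}$$

To each $F$ and each choice of its parameters we attach a *test*, consisting of a path and a deadline $D$.

- *Test $*$.* Use $\mathsf H$ for time $1-c$, and then $q$ forever. The deadline is $B$.
- *Test $j$.* With $T=B^j$, use the mixture $(v+(T-|v|)\mathsf L)/T$ on $[0,T)$. Then use $\mathsf H$ for time $1-C(v)$, and then $q$ forever. The deadline is $BT$.

If $P_j$ is the average of a schedule $\mathbf p$ over $[0,B^j]$ for every $j$, then each test satisfies
$$T^*(\mathbf q)\le\frac{2D}{B},\qquad \int_0^DI(\mathbf p,\mathbf q)\le1+F.\tag{2}$$
Indeed, in test $j$ we have $T^*\le T+1\le2T$. By concavity in $p$ and subadditivity in $v$, its three phases contribute at most $I(P_j,v)+cT$, $1-C(v)$ and $BT\,I(P_{j+1},q)$. In test $*$ we have $T^*\le2$, and the two phases contribute at most $1-c$ and $B\,I(P_1,q)$.

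**Lemma 2.** *(a) If $\rho(\mathbf p)>2/B$, the averages of $\mathbf p$ over the intervals $[0,B^j]$ satisfy (1) for all $j\ge0$.*

*(b) If $A_\ell>1/B$, some $P_0,\dots,P_{\ell+1}$ satisfy (1) for $0\le j\le\ell$.*

*Proof.* Part (a) is immediate from (2). It gives (b) when $\mathrm{CR}_\infty>2/B$, by Proposition 1.

Suppose now that no tuple in $\mathcal P(\mathcal X)^{\ell+2}$ satisfies (1). We show $\mathrm{CR}\le(2\ell+4)/B$. Let $i$ range over $\{*,0,\dots,\ell\}$, and let $\xi_i$ denote the parameters of $F_i$. Each $F_i$ is continuous, concave in $\mathbf P$ and convex in $\xi_i$, on compact convex sets.

The functions $G_i=\min_{\xi_i}F_i$ are concave, and $\max_{\mathbf P}\min_iG_i<0$. The minimax theorem gives a probability vector $\omega$ with $\max_{\mathbf P}\sum_i\omega_iG_i<0$. A second application gives fixed parameters $\xi_i$ and $\eta>0$ such that
$$\sum_i\omega_iF_i(\mathbf P;\xi_i)\le-\eta\quad\text{for every }\mathbf P.$$
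Hence every tuple has $F_i\le-\eta$ in at least one of $\ell+2$ fixed tests.

Take an $\alpha$-competitive code sequence. Partition $[0,B^{\ell+1}]$ at the points $B^j$ and at the switching times of these tests, and let $\mathbf P$ consist of the averages of $\hat{\mathbf p}$. By (2), Lemma 1 and Markov's inequality,
$$\Pr(F_i\le-\eta)\le\frac2{\alpha B}+o(1).$$
These $\ell+2$ probabilities sum to at least $1$, so $\alpha\le(2\ell+4)/B$. ∎

### B. A sufficient condition

We use geometric switching times, as in the doubling method for online algorithms [11].

**Lemma 3.** *Let $b\ge2$, $\kappa>0$ and $0<\nu_1\le\dots\le\nu_{n+1}$. Suppose that $Q_0,\dots,Q_n$ satisfy, for $0\le j\le n$,*
$$g(Q_{\min(j+1,n)})\ge\nu_{j+1},\qquad \Delta_{b^j}(Q_j)\le\kappa\,b^{j+1}\nu_{j+1}.\tag{3}$$
*Then $\mathrm{CR}_{n+1}\ge1/((1+3\kappa)b)$.*

*Proof.* Start with $Q_0$, and switch to $Q_j$ at time $b^j$ for $1\le j\le n$. Fix a path, and put $T=T^*(\mathbf q)$ and $j=\min(n,\lfloor\log_bT\rfloor)$.

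Let $v_i$ be the integral of $\mathbf q$ over the part of piece $i$ before time $T$. By concavity, that piece contributes at most $d(Q_i,v_i)$ to the deficit. We have $v_i\in V_{b^{i+1}}$ for $i<j$, and $v_j\in V_T$. So the deficit is at most
$$\sum_{i<j}\kappa b^{i+2}\nu_{i+1}+\kappa bT\nu_{j+1}\le3\kappa bT\nu_{j+1}.$$
From time $bT\ge b^{j+1}$ on, information arrives at rate at least $\nu_{j+1}$. Hence $T(\mathbf p,\mathbf q)\le(1+3\kappa)bT$, and Proposition 1 applies. ∎

### C. Selecting $\ell$ distributions

We may assume $A_\ell>0$. Take $B>1/A_\ell$ and the distributions of Lemma 2(b). Put
$$\mu_j=g(P_j),\qquad \gamma=B^{2/(2\ell-1)},\qquad b=B\gamma=B^{e_\ell}.$$
Since $B=\gamma^{\ell-1/2}$, we have
$$b^{\ell-1}=B^\ell/\sqrt\gamma,\qquad b^\ell=B^{\ell+1}\sqrt\gamma.\tag{4}$$
By (1) and the monotonicity of $\Delta_T/T$,
$$\mu_1\ge c/B,\qquad \Delta_{b^j}(P_j)\le b^jB(\mu_1+\mu_{j+1}).\tag{5}$$

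**Case 1: $\mu_{n+1}\le\gamma\mu_n$ for some $1\le n\le\ell-1$.** Take the least such $n$, so that $\mu_1\le\dots\le\mu_n$. Set $Q_j=P_j$ and $\nu_j=\mu_{\min(j,n)}$. Then (5) gives (3) with $\kappa=2$. For $j=n$ this uses $B\mu_{n+1}\le b\mu_n$.

**Case 2: there is no such $n$.** Then $\mu_1\le\dots\le\mu_\ell$, and
$$\mu_\ell\ge\gamma^{\ell-1}c/B=c/\sqrt\gamma.$$
We omit $P_{\ell-1}$. That is, we set $n=\ell-1$, $Q_j=P_j$ for $j<n$, $Q_n=P_\ell$, and $\nu_j=\mu_j$. The rate conditions in (3) hold, and (5) gives the deficit conditions with $\kappa=2$ for $j<n$. For $j=n$, (1) and (4) give
$$\Delta_{b^{\ell-1}}(P_\ell)\le\Delta_{B^\ell}(P_\ell)\le2B^{\ell+1}c\le2b^\ell\mu_\ell.$$

In both cases Lemma 3 yields $\mathrm{CR}_\ell\ge1/(7b)$. Letting $B\downarrow1/A_\ell$ proves Theorem 1. ∎

### D. The case $\ell=1$

For a constant schedule $p$, the worst path maximizes $d(p,q)$ until time $T^*$ and minimizes $I(p,q)$ afterwards. Therefore
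$$\mathrm{CR}_1=\max_p\frac{g(p)}{g(p)+\max_{q\in\mathcal P(\mathcal S)}d(p,q)}.\tag{6}$$
Theorem 1 thus gives the single-letter bounds $\mathrm{CR}_1\le\mathrm{CR}\le12\,\mathrm{CR}_1^{1/3}$.

The cube is already attained by the channel of [1], if its erasure probability is changed from $1/2$ to $1-c$. Its two rates are then $1-p$ and $cp$, with $p\in[0,1]$, and (6) gives $\mathrm{CR}_1=c/(1+c)$.

For $c\le1/8$, apply Lemma 3 with $b=c^{-1/3}$, $\kappa=2$, and the three values $p=0,\ 1/b,\ 1/(1+c)$. Take $\nu_1=c/b$ and $\nu_2=\nu_3=c/(1+c)$. The bound $\Delta_T\le\min(1,p+cT)$ verifies (3), so $\mathrm{CR}_3\ge c^{1/3}/7$.

## VI. Proof of Theorem 2

We use a variant of the "bilingual speaker" channels of [1], [2], [6] that realizes any table of rates $r_s(a)\in[0,1]$. An input consists of a *mode* $a$ and a bit. The output consists of the state $s$ and the bit, after the bit has passed through a binary symmetric channel of capacity $r_s(a)$.

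The output bit has entropy at most $1$. So an input distribution with mode weights $w_a$ has
$$I(p,s)\le\sum_aw_ar_s(a),$$
with equality when the bit is uniform and independent of the mode. We use such bits in all lower bounds. In particular, $C_s=\max_ar_s(a)$.

Let $\gamma=B^{2/(2\ell-1)}$ and $b=B\gamma$, so that (4) holds, and let $c=B^{-\ell-2}$. Take three states with the following rates.

| mode | $\mathsf H$ | $\mathsf G$ | $\mathsf L$ |
|---|---|---|---|
| 0 | $1$ | $2Bc$ | $0$ |
| 1 | $1$ | $Bc$ | $c/\gamma$ |
| 2 | $1-1/B$ | $2Bc$ | $c/\sqrt\gamma$ |
| 3 | $c$ | $2Bc$ | $c$ |

Mode 1 pays for its rate in $\mathsf L$ with a deficit that builds up slowly in $\mathsf G$. Modes 2 and 3 pay with a deficit that appears within one unit of time in $\mathsf H$.

### A. Proof of $\mathrm{CR}_{\ell+2}\ge1/(7B)$

We apply Lemma 3 with $B$ in place of $b$, $\kappa=2$ and $n=\ell+1$. Let $\nu_j=\gamma^{j-1}c/B$ for $1\le j\le\ell$, so that $\nu_\ell=c/\sqrt\gamma$. Let $\nu_{\ell+1}=\nu_{\ell+2}=c$.

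- $Q_0$ is mode 0. It has $\Delta_1\le c=B\nu_1$.
- For $1\le j<\ell$, $Q_j$ puts weight $\gamma^j/B\le1$ on mode 1 and the rest on mode 0. It has $g=\nu_j$ and $\Delta_{B^j}\le B^j\gamma^jc=B^{j+1}\nu_{j+1}$.
- $Q_\ell$ is mode 2. It has $g=\nu_\ell$ and $\Delta_{B^\ell}\le1/B+cB^\ell\le2B^{\ell+1}c$.
- $Q_{\ell+1}$ is mode 3. It has $g=c$ and $\Delta_{B^{\ell+1}}\le1=B^{\ell+2}c$.

This verifies (3).

### B. Proof of $\mathrm{CR}_\ell\le8/b$

A schedule $\mathbf p\in\mathcal P_\ell$ is constant on one of the $\ell$ intervals $(b^j,b^{j+1})$, $0\le j<\ell$. Call this interval $(T,bT)$. Let $w_a$ be the mode weights there, and put
$$y=w_1c/\gamma+w_2c/\sqrt\gamma+w_3c.$$

Consider the path that uses $\mathsf L$ on $[0,2T)$, $\mathsf G$ on $[2T,3T)$, then $\mathsf H$ for time $u=1-2cT-2BcT$, and then $\mathsf L$ forever. Since $T\le B^\ell$ and $B\ge8$, we have $u\ge23/32$ and $u(1-c)\ge1/2$. Also $T^*=3T+u\le4T\le bT/2$.

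By (4),
$$Bc=b\,c/\gamma,\qquad 1/B=b^\ell c/\sqrt\gamma,\qquad 1\ge b^\ell c.$$
As $b^\ell\ge bT$, the deficit at time $T^*$ is at least
$$T(c-y)+Tw_1Bc+\tfrac12(w_2/B+w_3)\ \ge\ T(c-y)+\tfrac12bTy.$$
Between $T^*$ and $bT/2$ the decoder gains at most $(bT/2-T^*)y$. This is strictly smaller than the deficit, also when $y=0$. Hence $\rho(\mathbf p)\le4T/(bT/2)=8/b$. ∎

## VII. Proof of Theorem 3

In this section the two states are $\mathsf H$ and $\mathsf L$, and we put $\gamma=B^{1/K_\ell}$ and $b=B\gamma$. The value of $K_\ell$ comes from the identity
$$K_\ell=\ell+\sum_{j=2}^{\ell-1}\frac{j(j+1)}2.\tag{7}$$

### A. Proof of part (a)

For $0\le x\le c$, let
$$\phi(x)=\min\{d(p,\mathsf H):I(p,\mathsf L)\ge x\}.$$
This function is convex and $\phi(0)=0$, so $\phi(x)/x$ is nondecreasing.

Take $B>1/A_\ell$ and the distributions of Lemma 2(b), and now put $\mu_j=\max_{1\le i\le j}g(P_i)$. Then $c/B\le\mu_1\le\dots\le\mu_\ell\le c$. Since $d(p,\mathsf H)\le\Delta_T(p)$ for $T\ge1$, (1) gives
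$$\phi(\mu_j)\le2B^{j+1}\mu_{j+1}\qquad(1\le j<\ell).$$
Set $x_0=0$ and $x_j=\mu_j\gamma^{-j(j+1)/2}$. By convexity,
$$x_1\ge c/b,\qquad \phi(x_j)\le2b^{j+1}x_{j+1}\quad(0\le j<\ell).\tag{8}$$

We claim that $\phi(x_n)\le2b^{n+1}x_n$ for some $1\le n<\ell$. Suppose not. Then (8) gives $x_\ell>x_{\ell-1}$, that is, $\mu_\ell/\mu_{\ell-1}>\gamma^\ell$. For $2\le j<\ell$ we must also have $x_j>\mu_{j-1}$, since otherwise
$$\frac{\phi(x_j)}{x_j}\le\frac{\phi(\mu_{j-1})}{\mu_{j-1}}\le2B^j\frac{\mu_j}{\mu_{j-1}}\le2B^{j+1}.$$
So $\mu_j/\mu_{j-1}>\gamma^{j(j+1)/2}$ for these $j$. Multiplying and using (7) gives $\mu_\ell/\mu_1>B$, a contradiction.

Take the least such $n$. By (8), $x_1<\dots<x_n$. Let $Q_j$ be the equal mixture of a minimizer for $\phi(x_j)$ and a capacity-achieving input for $\mathsf H$. Since $I$ is linear in $q$,
$$g(Q_j)\ge x_j/2,\qquad \Delta_T(Q_j)\le\phi(x_j)/2+cT.$$
Thus (3) holds with $\nu_j=x_{\min(j,n)}/2$ and $\kappa=4$. Lemma 3 gives $\mathrm{CR}_\ell\ge1/(13b)$, and we let $B\downarrow1/A_\ell$. ∎

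### B. Proof of part (b)

We choose the rates to make the preceding argument tight. Let $c=B^{-\ell-1}/2$, $\mu_0=0$, $\mu_1=c/B$, and
$$\mu_j=\gamma^{j(j+1)/2}\mu_{j-1}\quad(2\le j<\ell),\qquad \mu_\ell=\gamma^\ell\mu_{\ell-1}=c,\qquad \mu_{\ell+1}=c.$$
Mode $a\in\{0,\dots,\ell\}$ has rate $\mu_a$ in $\mathsf L$ and rate $1-\delta_a$ in $\mathsf H$. Here $\delta_0=0$, and $\delta_a=B^{a+1}\mu_{a+1}\le1/2$ for $a\ge1$.

Mode $j$ has $g=\mu_j$ and $\Delta_{B^j}\le\delta_j+cB^j\le2B^{j+1}\mu_{j+1}$. Lemma 3 therefore gives $\mathrm{CR}_{\ell+1}\ge1/(7B)$.

For the upper bound, put $x_j=\mu_j\gamma^{-j(j+1)/2}$ and $h_j=\delta_j/\mu_j$ for $1\le j\le\ell$. Then $c/b=x_1\le\dots\le x_\ell$. The $h_j$ are nondecreasing, because $B^{j+1}\le h_j\le B^{j+2}$. For $1\le j<\ell$,
$$x_j\ge\mu_{j-1},\qquad h_j=b^{j+1}x_{j+1}/x_j\ge b^{j+1}.$$

For mode weights $w$, write $y=\sum_aw_a\mu_a$ and $z=\sum_aw_a\delta_a$. Then $I(p,\mathsf L)\le y$ and $d(p,\mathsf H)\ge z$. Modes below $j$ contribute at most $\mu_{j-1}$ to $y$, so
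$$y\ge2x_j\ \Longrightarrow\ z\ge h_jy/2\qquad(1\le j<\ell).\tag{9}$$

**Claim 1.** *Let $0<\lambda\le b/5$. Suppose that mode weights with values $(y_j,z_j)$, $1\le j\le\ell$, satisfy*
$$y_1\ge\frac c{2\lambda},\qquad z_j\le2c\lambda^j+\lambda^{j+1}y_{j+1}\quad(1\le j<\ell).\tag{10}$$
*Then $y_{j+1}\ge y_j\ge2x_j$ and $z_j\ge cb^j$ for $1\le j<\ell$.*

*Proof.* We have $y_1\ge2x_1$. If $y_j\ge2x_j$, then (9) gives $z_j\ge b^{j+1}x_{j+1}\ge cb^j\ge4c\lambda^j$. Hence
$$\lambda^{j+1}y_{j+1}\ge z_j/2\ge h_jy_j/4.$$
It follows that $y_{j+1}\ge y_jx_{j+1}/x_j$, which continues the induction. ∎

Suppose that $\mathbf p\in\mathcal P_\ell$ has $\rho(\mathbf p)>10/b$. Put $\lambda=b/5$, so that $\rho(\mathbf p)>2/\lambda$ and $\lambda>2$. By Lemma 2(a), with $\lambda$ in place of $B$, the averages of $\mathbf p$ over $[0,\lambda^j]$ satisfy (10).

Let $t_0=0$ and $t_j=\lambda^j$ for $j\ge1$. The schedule is constant on some interval $(t_j,t_{j+1})$ with $0\le j<\ell$. Let $(y,z)$ be its values there. If $j=0$ then $y=y_1$. If $j\ge1$ then $y\ge y_j$, because $y_{j+1}\ge y_j$ is a weighted average of $y_j$ and $y$. In both cases (9) gives $z\ge b^{j+1}y/2>0$.

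Consider the path that uses $\mathsf L$ until $t_j$, then $\mathsf H$ for time $1-ct_j$, and then $\mathsf L$ forever. Since $t_j\le b^{\ell-1}\le B^\ell$, the middle phase lasts at least $1/2$. Also $T^*\le2\lambda^j<t_{j+1}$. The deficit is at least $b^{j+1}y/4>\lambda^{j+1}y$, so it is not recovered by time $\lambda^{j+1}$. This contradicts $\rho(\mathbf p)>2/\lambda$. ∎

## VIII. Conclusions

We determined, up to factors depending only on $\ell$, the worst-case cost of restricting the codewords of a rateless AVC code to a schedule of $\ell$ input distributions. The exponent is $(2\ell+1)/(2\ell-1)$ in general. For two states with DSI it approaches $1$ at the faster rate $\ell^{-3}$.

Two questions remain. Our constants are not optimized, so the bounds are informative mainly for small ratios, and the exact trade-off for moderate ratios is open. When only averages are constrained, Theorems 1 and 4 place the exponent in $[f_{2\ell+1},e_\ell]$ without determining it.

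## Appendix A. Converse (Proof of Lemma 1)

We use Wolfowitz's strong converse argument [12]. After averaging over the states, the channel is memoryless and is constant on each interval of the partition. Group the messages by the value $\pi$ of $\hat{\mathbf p}$. There are polynomially many groups. Let $Q_\pi$ be the product output law obtained by feeding each interval with independent inputs drawn from its type.

For a message $m$ in group $\pi$, the variable $\log_2(P(Y^{DN}|m)/Q_\pi(Y^{DN}))$ is a sum of independent terms. Its mean is $k\int_0^DI(\pi,\mathbf q)+O(1)$. Its variance is $O(k)$ uniformly in $\pi$, because $u\log^2u$ is bounded on $[0,1]$. If the integral is at most $1-\eta$, Chebyshev's inequality shows that the variable exceeds $(1-\eta/2)k$ with probability $O(1/k)$.

Let $\mathcal A_m$ be the set of outputs on which the decoder stops by time $DN$ and declares $m$. For the messages just considered,
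$$P(\mathcal A_m|m)\le O(1/k)+2^{(1-\eta/2)k}Q_\pi(\mathcal A_m).$$
The sets $\mathcal A_m$ are disjoint. Summing with weight $2^{-k}$ over these messages gives $O(1/k)+\mathrm{poly}(k)2^{-\eta k/2}=o(1)$. Since $P_e\to0$, the first assertion follows.

For the second assertion, average the competitive inequality over the random states. The variable $\tau_k^*/N$ is bounded, and it converges in probability to $T^*(\mathbf q)$ by the law of large numbers. ∎

## Appendix B. Proof of Proposition 1

**Upper bound.** Let an $\alpha$-competitive sequence follow $\mathbf p$. Fix $\mathbf q$ and $D<T(\mathbf p,\mathbf q)$, and apply Lemma 1 with a partition refining both step functions. It gives $\Pr(\tau>DN)\to1$, and so $\alpha D\le T^*(\mathbf q)$. Hence $\alpha\le\rho(\mathbf p)$.

For the lower bound we combine an empirical mutual information stopping rule, as in [6], [9], with Ahlswede's elimination technique [4]. Fix $\mathbf p\in\mathcal P_\ell$ with $\rho=\rho(\mathbf p)>0$. Fix $\eta>0$ and put $N'=(1+\eta)N$.

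**Encoding.** Divide time into blocks of length $n=\lceil\sqrt k\rceil$, indexed from $0$. In block $j$, draw all codeword entries independently from $p_j=\mathbf p(jn/N')$.

**Decoding.** The score of a codeword is $n$ times the sum, over completed blocks, of its empirical mutual information in bits with the output. The decoder stops when some score reaches $(1+\eta/2)k$, and declares a word with such a score. It stops in any case at the horizon $2N'/(c\rho)$.

**Analysis.** Fix $\mathbf s$, and let $q_j$ be its type in block $j$. Let $\mathbf q$ equal $q_j$ on $[jn/N',(j+1)n/N')$ up to the horizon, and be constant afterwards. Note that $T(\mathbf p,\mathbf q)\le1/(c\rho)$.

By Hoeffding's inequality, with probability $1-o(1)$ uniformly in $\mathbf s$, the joint type of the sent word and the output is within $k^{-1/8}$ of $p_j(x)\sum_sq_j(s)W_s(y|x)$ in every block before the horizon. By uniform continuity of mutual information, the sent word then reaches the threshold by time $N'T(\mathbf p,\mathbf q)+n$.

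Any other word is independent of the output. It has a given joint type $V$ in a block with probability at most $2^{-nI(V)}$, where $I(V)$ is the mutual information of $V$. There are $2^{O(\sqrt k\log k)}$ sequences of joint types. So some wrong word reaches the threshold with probability at most $2^{-\eta k/2+o(k)}$.

The time $N'T^*(\mathbf q)$ is, up to $O(n)$, the time at which the capacities along $\mathbf s$ add up to $(1+\eta)k$ bits. Since $\tau_k^*\ge N$,
$$N'T(\mathbf p,\mathbf q)\le\frac{N'T^*(\mathbf q)}\rho\le\frac{1+\eta/c+o(1)}\rho\,\tau_k^*(\mathbf s).$$

**Removing the randomness.** Call a wrong decision, or a stop after time $N'T(\mathbf p,\mathbf q)+n$, a failure. Let $R$ be a power of two in $[k^2,2k^2]$, and draw $R$ independent codebooks with $2^k/R$ words each. For fixed $\mathbf s$, their average failure probability exceeds its mean by $k^{-1/4}$ with probability at most $\exp(-2k^{3/2})$. Only $2^{O(k)}$ state prefixes matter. So, with probability tending to one, this average is $o(1)$ for all $\mathbf s$ simultaneously.

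With probability tending to one, it also holds that all but a vanishing fraction of the words have type within $k^{-1/8}$ of $p_j$ in each of the first $k^2$ blocks. Fix codebooks with both properties.

Let part of the message select the codebook. By [5], this part can be sent with vanishing average error in a header of $O(\log k)$ symbols. Insert the header after the first block. This changes the decoding time and the benchmark by $O(\log k)$. Failures and header errors add $o(k)$ to the expected decoding time.

The resulting deterministic codes follow $t\mapsto\mathbf p(t/(1+\eta))$, which lies in $\mathcal P_\ell$. Their ratio is at least $\rho/(1+\eta/c)-o(1)$. Let $\eta\to0$. ∎

## Appendix C. Averaged schedules (Proof of Theorem 4)

### A. Relation to the definition in [1]

The definition in [1] requires the marginals of the entries to be close to an $\ell$-piece product law, in average total variation on every prefix. Along a subsequence, the $\ell$ distributions converge and the normalized switching times converge in $[0,\infty]$. Such codes therefore follow a schedule in $\mathcal P_\ell$ on average.

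Conversely, the codes of Appendix B can be chosen to meet this requirement. Outside the header, each marginal is the empirical law of $2^k$ independent samples, as in [1, Appendix B]. The header occupies a vanishing fraction of every prefix. So, with the benchmark $\tau_k^*$, the definition in [1] lies between $\mathrm{CR}_\ell$ and $\mathrm{CR}_\ell^{\rm av}$.

To see that it can exceed $\mathrm{CR}_\ell$, take the channel of [1]. Its rates are $1-p$ and $p/2$, and $\mathrm{CR}_1=1/3$. In Appendix B, draw the codebooks from two schedules:

- two fifths use $p=0$ on $[0,1)$ and $p=1/2$ afterwards;
- three fifths use $p=1$ on $[0,1)$ and $p=2/3$ afterwards.

The marginal is $p=3/5$ throughout. If a path spends time $u$ in $\mathsf H$ during $[0,1]$, then $T^*\ge(3-u)/2$. The mean decoding time is at most
$$\frac25(5-4u)+\frac35\cdot\frac{5+3u}2=\frac{35-7u}{10}\le\frac{14}5T^*.$$
So constant marginals allow ratios arbitrarily close to $5/14$.

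### B. Proof of Theorem 4

Take the channel of Section VII-B with $r=2\ell+1$ in place of $\ell$. It has $b=B^{f_r}$ and $\mathrm{CR}\ge1/(7B)$. Suppose that an $\alpha$-competitive sequence follows $\mathbf p\in\mathcal P_\ell$ on average, with $\alpha\ge20r/b$. Put $\lambda=4r/\alpha$, so that $12/\alpha\le\lambda\le b/5$.

Let $y(T)$ and $z(T)$ be the averages of $\mu_a$ and $\delta_a$ over the first $TN$ symbols of $E(M)$. Put $\bar z(T)=\lim_k\mathbb Ez(T)$. This is the running average of a nonnegative step function with at most $\ell$ pieces.

**Lower bound on $\bar z$.** Apply the $r$ tests $*,1,\dots,r-1$ with $\lambda$ in place of $B$, $v=\mathsf H$ and $q=\mathsf L$. By (2) and Lemma 1, each has $F\le-c/2$ with probability at most $1/(2r)+o(1)$. So (10) holds for $y_j=y(\lambda^j)$ and $z_j=z(\lambda^j)$ with probability at least $1/2-o(1)$. By Claim 1,
$$\bar z(\lambda^j)\ge cb^j/2\qquad(1\le j\le2\ell).\tag{11}$$

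**Upper bound on $\bar z$.** For $T\ge1$, use the mixture $(\mathsf H+(T-1)\mathsf L)/T$ on $[0,T)$, and $\mathsf L$ afterwards. This path has $T^*\le T$. The information received by any time $D\ge T$ is at most $1-z(T)+cD$. Lemma 1 gives
$$\Pr\big(z(T)\ge cD+cT\big)\le\Pr(\tau>DN)+o(1).$$
The left side vanishes for $D>1/c$. Integrating over $D\ge T$, using bounded convergence and the second assertion of Lemma 1, gives
$$\bar z(T)\le2cT+cT/\alpha\le c\lambda T/4.\tag{12}$$

**Conclusion.** The step function is constant on one of the intervals $(T,\lambda^2T)$ with $T=\lambda^{2i}$, $0\le i<\ell$. By (12), its value there is at most $2\bar z(2T)\le c\lambda T$. Together with (12) at $T$, this gives $\bar z(\lambda^{2i+2})\le c\lambda^{2i+1}$, which contradicts (11). Hence $\mathrm{CR}_\ell^{\rm av}\le20r/b$. ∎
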